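# Exact Sums of Squares Relaxations with Sparse Lagrangian Multipliers: a Criterion, the Optimal Order, and Random Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kim, Kojima and Waki relaxed a POP (polynomial optimization problem) on a subset of a box by SOS (sums of squares) problems in which each multiplier is as sparse as its constraint. We study when, and at which order, these relaxations are exact. Suppose that there are finitely many minimizers, each satisfying LICQ (linear independence of the active gradients) and strict complementarity. Then exactness holds if and only if an augmented Lagrangian with admissible multipliers is a sum of squares of formal power series at every minimizer. Next fix constraints satisfying LICQ on the whole feasible region, and bound the degree of the objective. For a unique nondegenerate minimizer with condition number $\kappa$, order $O(\sqrt\kappa\log\kappa)$ suffices, even if every multiplier is univariate. This bound is optimal, including the logarithm. Finally, for the same constraints, let the objective have a bounded, compactly supported density in a space containing the coordinates and the constraints. Then order $q$ fails to be exact with probability $O(q^{-2}\log^3q)$, and the exponent $2$ cannot be improved.

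**Key words.**
Polynomial Optimization Problem, Sparsity, Lagrangian Dual, Sums of Squares Optimization, Finite Convergence, Condition Number

## 1 Introduction

Lasserre's hierarchy [5] bounds the optimal value of a POP from below by attaching an SOS multiplier to every constraint. Each multiplier may involve all variables, so each constraint costs a large semidefinite block. Kim, Kojima and Waki [4] proposed to keep one unrestricted SOS and to give every multiplier the sparsity of its own constraint. They proved by a penalty argument that the resulting generalized Lagrangian duals converge. For their sparsest SOS relaxation, in which the multipliers of the bounding box are univariate, they left convergence open. They also noted that sparse multipliers might need higher degrees. Yet in their experiments with random objectives, sparse relaxations of low order returned the optimal value itself.

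Representations of strictly positive polynomials with univariate multipliers are known [6, 11]. For unrestricted multipliers, the optimal rates of asymptotic convergence were recently found [1, 14]. Exactness is a different matter, because the polynomial to be represented has zeros. For unrestricted multipliers, Nie [8] derived it from the classical optimality conditions, using work of Scheiderer [12] and Marshall [7]. The order at which it occurs is studied in the recent preprints [15, 16, 17]. Exactness of relaxations based on cliques of variables is studied in [9]. To our knowledge, none of these results covers the relaxations of [4]. Their certificates form a cone that is not closed under multiplication by squares, so the theory of quadratic modules does not apply to it directly.

The purpose of this paper is to give a theory of exactness for these relaxations. There are three results.

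- **A criterion (Theorem 3.2).** For finitely many minimizers with LICQ and strict complementarity, exactness is equivalent to a local condition on an augmented Lagrangian. Under second order sufficiency, the only obstruction is a pair of minimizers that a multiplier cannot distinguish and at which it must take different values.
- **The optimal order (Theorem 4.1).** For fixed constraints with LICQ on the feasible region, objectives of bounded degree, and a unique nondegenerate minimizer, order $O(\sqrt\kappa\log\kappa)$ suffices. A bilinear problem on a square requires this order.
- **Random objectives (Theorem 6.1).** For such constraints, and objectives with a bounded, compactly supported density in a space containing the coordinates and the constraints, order $q$ is exact with probability $1-O(q^{-2}\log^3q)$.

Both upper bounds use only multipliers that are polynomials in their own constraint or in one coordinate. They therefore hold for every choice of supports in [4, Examples 3.3–3.5], and for Lasserre's hierarchy with the box constraints included.

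Several ideas come from elsewhere. The penalty step in Section 3 follows [4] and the theory of global saddle points of augmented Lagrangians [10, 13]. Section 5 uses Fletcher's multiplier function [3] and a fourth order localization in the spirit of Fefferman and Phong [2]. Truncation of analytic certificates, and the SOS completion of a cubic polynomial (our Lemma 5.1), appear in Zhao and Gan [14]. The main new device is a holomorphic substitute for the square root of a constraint. It turns sums of squares in slack variables into exact certificates with univariate multipliers.

Section 2 describes the relaxations. Section 3 proves the criterion. Section 4 determines the order, using a lemma proved in Section 5. Section 6 treats random objectives, and Section 7 contains concluding discussions.

We write $|x|$ for the Euclidean norm, $\|p\|$ for the sum of the absolute values of the coefficients of $p$, and $\Sigma$ for the SOS polynomials. For real or complex $v$ we put $\langle v\rangle=\sum_iv_i^2$. The letters $C$ and $c$ denote positive constants that may change from line to line. We use the inequalities of Markov and Chebyshev freely. We also use that a univariate polynomial of degree $d$ that is nonnegative on $\mathbb R$, $[0,\infty)$ or $[-1,1]$ has the form $\sigma$, $\sigma+t\sigma'$ or $\sigma+(1-t^2)\sigma'$, respectively. Here $\sigma,\sigma'$ are SOS and all terms have degree at most $d+1$.

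## 2 Polynomial optimization problems and sparse multipliers

After scaling the box, the problem of [4] is

$$\text{minimize } f_0(x)\quad\text{subject to } f_j(x)\ge0\ (j=1,\dots,M),\tag{1}$$

where $x\in\mathbb R^n$, $M=m+n$ and $f_{m+i}=1-x_i^2$. The constraints are nonconstant, and the feasible region $F$ is nonempty. Let $\zeta^*$ be the optimal value, $Z$ the set of minimizers, and $f=f_0-\zeta^*$.

For each $j$, fix a subalgebra $\mathcal R_j\subset\mathbb R[x]$ containing $1$ and $f_j$. We require $x_i\in\mathcal R_{m+i}$. Let $\Sigma(\mathcal R_j)$ be the sums of squares of its elements. Let $\mathcal M_q$ be the cone of polynomials

$$\varphi_0+\sum_{j=1}^M\varphi_jf_j,\qquad\varphi_0\in\Sigma,\quad\varphi_j\in\Sigma(\mathcal R_j),\tag{2}$$

in which every summand has degree at most $2q$. The SOS relaxation of order $q$ maximizes $\zeta$ subject to $f_0-\zeta\in\mathcal M_q$. We call it *exact* if $f\in\mathcal M_q$.

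If $F$ has interior points, then $\mathcal M_q$ is closed: the summands are nonnegative on $F$, so they are bounded whenever their sum is. In that case exactness just means that the relaxation has value $\zeta^*$.

We speak of *sparse multipliers* when $\mathcal R_{m+i}=\mathbb R[x_i]$ and, for $j\le m$, the algebra $\mathcal R_j$ is generated by one of the following:

- the polynomial $f_j$ alone;
- the monomials of $f_j$, as in [4, Example 3.3];
- the variables of $f_j$, as in [4, Example 3.4].

The first choice gives the smallest cone, which we denote by $\mathcal M_q^0$. Its certificates are feasible in the $q$th relaxation (15) of [4] for each of the three support sequences given there. The choice $\mathcal R_j=\mathbb R[x]$ for all $j$ gives Lasserre's hierarchy.

In the next two examples $n=2$, $m=1$ and $f_1=x_1$. All three sparse choices then coincide.

**Example 2.1.** Let $f_0=x_1(2+x_2)+1-x_2^2$, so that $Z=\{(0,\pm1)\}$. Lasserre's relaxation of order 2 is exact, because

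$$f_0=\tfrac12(1+x_2)^2x_1+(1+\tfrac14x_1)^2(1-x_2^2)+\tfrac1{16}x_1^2x_2^2+\tfrac{15}{16}x_1^2+(x_1-x_1^2),$$

$$x_1-x_1^2=(1-x_1)^2x_1+\tfrac12x_1^2(1-x_1)^2+\tfrac12x_1^2(1-x_1^2).$$

**Example 2.2.** Let $f_0=x_1(2+x_2)+x_2^4$, so that $Z=\{0\}$.

We shall see that sparse multipliers are never exact in either example.

## 3 Exact SOS relaxations

### 3.1 Optimality conditions

For $z\in F$, let $I(z)=\{j:f_j(z)=0\}$. LICQ holds at $z$ if the gradients $\nabla f_j(z)$ $(j\in I(z))$ are linearly independent. At a minimizer there are then unique numbers $\lambda_j(z)\ge0$ with

$$\nabla f_0(z)=\sum_{j\in I(z)}\lambda_j(z)\nabla f_j(z).$$

*Strict complementarity* means that they are all positive. *Second order sufficiency* means that the Hessian of $f_0-\sum_{j\in I(z)}\lambda_j(z)f_j$ at $z$ is positive definite on the orthogonal complement of the active gradients.

Let $\mathfrak m_z$ be the maximal ideal of the formal power series ring $\mathbb R[[x-z]]$, and let $\widehat\Sigma_z$ be the sums of squares in this ring. A series with positive constant term is a square. A polynomial in $\widehat\Sigma_z$ is nonnegative near $z$, by the curve selection lemma.

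### 3.2 A domination lemma

Let $Y\subset[-1,1]^n$ be finite, possibly empty, and let $k\ge1$. Let $\mathcal J$ be the ideal of polynomials that lie in $\mathfrak m_z^k$ for all $z\in Y$. It contains the univariate polynomials $\pi_i=\prod_{z\in Y}(x_i-z_i)^k$. Choose a basis $(b_l)$ of the elements of $\mathcal J$ whose degree in each $x_i$ is less than $\deg\pi_i$, and put

$$\Theta=\sum_i\pi_i^2+\sum_lb_l^2.$$

The $\pi_i$ and $b_l$ generate $\mathcal J$, so the real zero set of $\Theta$ is $Y$.

**Lemma 3.1.** *There is a constant $C$ with the following property. If $p\in\mathcal J$ has degree at most $d$, where $d\ge1$, then*

$$C^d\|p\|^2\Theta-p^2=\sigma+\sum_i\psi_i(x_i)(1-x_i^2)$$

*with SOS polynomials $\sigma,\psi_i$ of degree at most $Cd$. If $Y=\{x^*\}$ and $k=1$, then $\Theta=|x-x^*|^2$ and $C$ depends only on $n$.*

*Proof:* Write $g\preceq g'$ if $g'-g$ has the form on the right. Division by the $\pi_i$ gives $p=\sum_\nu c_\nu p_\nu$ with $\sum|c_\nu|\le C^d\|p\|$. Each $p_\nu$ is either some $b_l$ or a product $x^a\pi_i$ with $\deg x^a\le d$. By the Cauchy–Schwarz identity,

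$$p^2\preceq\Big(\sum_\nu|c_\nu|\Big)\sum_\nu|c_\nu|p_\nu^2.$$

It therefore suffices to prove $x^{2a}\pi_i^2\preceq C^d\Theta$.

By Hurwitz's SOS form of the arithmetic–geometric mean inequality, $n^{-1}\sum_lx_l^{2na_l}-x^{2a}\in\Sigma$. Next, $x_l^{2h}\le4^h+x_l^{2h}\pi_l^2$ on $\mathbb R$, since $|\pi_l|\ge1$ when $|x_l|\ge2$. Hence, for $h\le nd$,

$$x_l^{2h}\pi_i^2\preceq4^h\pi_i^2+x_l^{2h}\pi_l^2\pi_i^2\preceq4^h\pi_i^2+x_l^{4h}\pi_l^4+\pi_i^4.$$

The last two terms are univariate. On $[-1,1]$ they are at most $C\pi_l^2$ and $C\pi_i^2$, respectively. The claim follows. ∎

### 3.3 Main theorem

**Theorem 3.2.** *Assume that $Z$ is finite and that LICQ and strict complementarity hold at each $z\in Z$. The following are equivalent.*

*(a) The SOS relaxation is exact at some order.*

*(b) There are $\Lambda_j\in\mathcal R_j$ $(j=1,\dots,M)$ and $K\ge0$ such that, for every $z\in Z$,*

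$$A_z:=f-\sum_{j\in I(z)}\Lambda_jf_j+K\sum_{j\in I(z)}f_j^2\ \in\ \widehat\Sigma_z.$$

*In this case there are $\gamma>0$ and $\chi_j\in\Sigma(\mathcal R_j)$ such that, for every large $p$, an exact certificate exists with $\varphi_j=\chi_j(1-f_j/\gamma)^{2p}$ for $j\le m$.*

Thus the penalty multipliers of [4] become exact after multiplication by fixed factors.

We use Scheiderer's local–global principle [12, Corollary 3.17] in the following special case. *Let $\{g\ge0\}$ be compact. Let the polynomial $h$ be nonnegative on this set, with finitely many zeros there, and let $h\in\widehat\Sigma_z$ at each such zero. Then $h\in\Sigma+g\Sigma$.*

*Proof of Theorem 3.2:* Suppose that $f$ has the form (2). For $j\notin I(z)$ we have $\varphi_jf_j\in\widehat\Sigma_z$. Hence (b) holds with $\Lambda_j=\varphi_j$ and $K=0$.

Now assume (b). Since $A_z(z)=0$, also $\nabla A_z(z)=0$. Hence $\Lambda_j(z)=\lambda_j(z)>0$ for $j\in I(z)$.

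*Step 1: the local certificates are stable.* Put $B_z=A_z+\sum_{j\in I(z)}f_j^2$. At a zero of $B_z$ near $z$, all $f_j$ with $j\in I(z)$ vanish, and so does $f$. Such a point is a minimizer. Thus $z$ is the only zero of $B_z$ in some ball $|x-z|\le r_0$. The Krivine–Stengle Positivstellensatz [7] gives

$$|x-z|^{2l}+\sigma+\sigma'(r_0^2-|x-z|^2)=aB_z$$

for some $l$, some $\sigma,\sigma'\in\Sigma$ and some polynomial $a$. If $\epsilon_0>0$ and $\epsilon_0a(z)<1$, it follows that $B_z-\epsilon_0|x-z|^{2l}\in\widehat\Sigma_z$.

For a polynomial $u\in\mathfrak m_z^{2l+1}$, we can write $\epsilon_0|x-z|^{2l}+u$ as a quadratic form in the monomials of degree $l$ in $x-z$, with a polynomial matrix that is positive definite at $z$. By Cholesky factorization, we obtain an integer $k$ such that, for all $z\in Z$ and all polynomials $u\in\mathfrak m_z^k$,

$$B_z+u\in\widehat\Sigma_z,\qquad B_z+u>0\text{ on a punctured neighborhood of }z.\tag{3}$$

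Take $\mathcal J$, $\Theta$ and $C$ from Lemma 3.1, with $Y=Z$ and this $k$. Fix $\rho>1$ with $\rho^2>C$. Put $b=\sum_i(4\rho^2-x_i^2)$, and let $D$ be the ball $\{b\ge0\}$. Choose $\gamma$ with $|f_j|\le\gamma$ on $D$ for all $j$.

*Step 2: an exact Lagrangian on $D$.* Let $c>0$ be smaller than all the numbers $\lambda_j(z)$. Hermite interpolation of $\sqrt{t-c}$ gives univariate polynomials $P_j$ such that $\tilde\Lambda_j=P_j(\Lambda_j)^2+c$ agrees with $\Lambda_j$ modulo $\mathfrak m_z^k$ whenever $j\in I(z)$. Put

$$k_j(t)=\prod_{z\in Z,\ f_j(z)>0}\Big(1-\frac t{f_j(z)}\Big)^k,\qquad\chi_j=\tilde\Lambda_j\,k_j(f_j)^2,$$

$$L_p=f-\sum_{j=1}^M\chi_j(1-f_j/\gamma)^{2p}f_j.$$

At each $z\in Z$ we have

$$L_p=B_z+u+\sum_{j\in I(z)}f_j^2\big(\tilde\Lambda_jW_{jp}(f_j)-K-1\big),\qquad W_{jp}(t)=\frac{1-k_j(t)^2(1-t/\gamma)^{2p}}t,$$

with $u\in\mathfrak m_z^k$. Here $W_{jp}(0)=2p/\gamma-2k_j'(0)\to\infty$. By (3), there is a $p_0$ such that $L_p-\epsilon\Theta\in\widehat\Sigma_z$ for all $p\ge p_0$, all $\epsilon$ and all $z\in Z$. Moreover $L_{p_0}>\Theta$ on $O\setminus Z$ for some open set $O\supset Z$.

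On $D$, the sequence $L_p$ is nondecreasing in $p$. It tends to $f$ at feasible points. It tends to $+\infty$ at infeasible points, because $\chi_j>0$ wherever $f_j<0$. By compactness, $L_p>0$ on $D\setminus O$ for all large $p$. For such $p$ and small $\epsilon>0$, the polynomial $L_p-\epsilon\Theta$ is positive on $D\setminus Z$.

*Step 3: removing the ball.* Apply the local–global principle with $g=\Theta b$, which also defines $D$. We obtain

$$L_p=\epsilon\Theta+\sigma_0+\sigma_1\Theta b,\qquad\sigma_0,\sigma_1\in\Sigma.$$

For large $h$, the polynomial $4\rho^2-t^2+(t/\rho)^{2h}$ is nonnegative on $\mathbb R$. Therefore

$$L_p\in\Sigma+\epsilon\Theta-\sigma_1\Theta\sum_i(x_i/\rho)^{2h}.$$

Write $\sigma_1\Theta=\sum_\nu p_\nu^2$ with $p_\nu\in\mathcal J$. Lemma 3.1 dominates each $(p_\nu(x_i/\rho)^h)^2$ by a constant times $(C/\rho^2)^h\Theta$, which tends to zero. For large $h$ these terms are absorbed by $\epsilon\Theta$. Hence $L_p=\varphi_0+\sum_i\psi_i(x_i)(1-x_i^2)$ with SOS $\varphi_0,\psi_i$. This proves (a) and the last assertion. ∎

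The proof also applies to $f_0-\zeta$ with $\zeta<\zeta^*$, whose zero set on $F$ is empty. So the relaxations always converge asymptotically, which answers the question in [4, Section 7]. This part is close to [6, 11], and we do not regard it as a main contribution.

### 3.4 Nondegenerate minimizers

**Corollary 3.3.** *Assume LICQ, strict complementarity and second order sufficiency at every minimizer. The relaxation is exact at some order if and only if*

$$\lambda_j(z)=\lambda_j(z')$$

*whenever $z,z'\in Z$, $j\in I(z)$, and all elements of $\mathcal R_j$ agree at $z$ and $z'$. In particular, a unique minimizer gives $f\in\mathcal M^0_q$ for some $q$.*

*Proof:* The minimizers are isolated, so $Z$ is finite. Necessity follows from $\Lambda_j(z)=\lambda_j(z)$.

Conversely, the restriction of $\mathcal R_j$ to $Z$ contains every function that is constant on the classes of points not separated by $\mathcal R_j$. So we can choose $\Lambda_j$ with $\Lambda_j(z)=\lambda_j(z)$ for $j\in I(z)$. On the orthogonal complement of the active gradients, the Hessian of $A_z$ equals that of the ordinary Lagrangian. By Finsler's lemma it is positive definite on $\mathbb R^n$ for large $K$. Hence $A_z\in\widehat\Sigma_z$. ∎

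In Example 2.1, the constraint $x_1\ge0$ has multipliers $1$ and $3$ at two minimizers with the same $x_1$. In Example 2.2, the Hessian of $A_0$ is indefinite for all $\Lambda_1\in\mathbb R[x_1]$ and all $K$. Sparse multipliers thus fail in both. In the second example, the choice $\Lambda_1=2+x_2$ shows that Lasserre's hierarchy is exact.

## 4 The order of exactness

### 4.1 A condition number

From now on we fix constraints that satisfy LICQ at every point of $F$, and we fix a degree bound $r$. Constants depend only on these data. Let $\deg f_0\le r$ and $\|f_0\|\le1$. We say that $f_0$ has *condition number at most* $\kappa\ge2$ if some $x^*\in Z$ satisfies

$$f_0(x)-\zeta^*\ge\frac1\kappa\Big(|x-x^*|^2+\sum_{j=1}^M\big(\sqrt{f_j(x)}-\sqrt{f_j(x^*)}\big)^2\Big)\qquad(x\in F).\tag{4}$$

This is global quadratic growth after introducing slack variables by $f_j=s_j^2$. Take local coordinates $(u,v)$ centered at $x^*$ in which $u$ lists the active constraints. Near $x^*$, condition (4) says that $f\ge c(\sum_ju_j+|v|^2)$ for $u\ge0$. So a finite $\kappa$ exists exactly when the minimizer is unique and satisfies strict complementarity and second order sufficiency.

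**Theorem 4.1.** *(a) If $f_0$ has condition number at most $\kappa$, then $f_0-\zeta^*\in\mathcal M_q^0$ for all $q\ge C\sqrt\kappa\log\kappa$.*

*(b) Let $n=m=2$, $f_1=x_1$ and $f_2=x_2$. For every large $\kappa$ there is a quadratic $f_0$ with condition number at most $\kappa$ for which exactness with sparse multipliers requires $q\ge c\sqrt\kappa\log\kappa$. This remains true if $\varphi_0$ is only required to be nonnegative on $\mathbb R^2$.*

By the last sentence, the generalized Lagrangian duals and their SOS relaxations have the same worst-case order.

Put $\mu=1/\kappa$, $t_j^*=f_j(x^*)$ and $N=n+M$. We treat the constraint values as independent variables $t_j$, and write $w=(x,t)$ and $w^*=(x^*,t^*)$.

### 4.2 From holomorphic to polynomial certificates

**Lemma 4.2.** *There is a constant $\gamma\ge1+\max_j\|f_j\|$ with the following property. Let $P$ be univariate of degree at most $d$, with $0\le P\le B$ on $[0,\gamma]$ and $B\ge2$. Then $P(f_j)+B^{-1}|x-x^*|^2\in\mathcal M_q^0$ for some $q\le C(d+\log B)$.*

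*Proof:* Let $p_h(t)=(t-t_j^*)(2t/\gamma)^h$. If $\gamma$ is large enough, Lemma 3.1 gives

$$C2^{-h}|x-x^*|^2-p_h(f_j)^2\in\mathcal M^0_{Ch}\qquad(h\ge1).$$

Take $h=\lceil d+\log_2(CB)\rceil$. For $t\ge\gamma$, Chebyshev's inequality gives $|P(t)|\le B(4t/\gamma)^d\le p_h(t)^2$. Thus $P+p_h^2\ge0$ on $[0,\infty)$, and it has the form $\sigma+t\sigma'$. Substitute $t=f_j$ and add the displayed polynomial. ∎

Fix this $\gamma$. Let $\mathcal B=[-1,1]^n\times[0,\gamma]^M$, and call its factors $I_1,\dots,I_N$.

**Lemma 4.3.** *Let $p(w)$ have degree at most $d\ge1$ in each variable. Suppose that $|p|\le1$ on $\mathcal B$, $p(w^*)=0$ and $\nabla p(w^*)=0$. Then*

$$p+Cd^{N+4}|w-w^*|^2=\sigma+\sum_{i=1}^Np_i(w_i),$$

*where $\sigma$ is SOS, $p_i\ge0$ on $I_i$, and all degrees are at most $Cd$.*

*Proof:* Expand $p$ in products of Chebyshev polynomials adapted to the intervals $I_i$. The coefficients are at most $2^N$ in absolute value. Write each factor as its value at $w_i^*$ plus a polynomial $D_i(w_i)$. On $I_i$ we have $|D_i|\le2$ and $|D_i|\le Cd^2|w_i-w_i^*|$.

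Multiply out. The terms with at most one factor $D_i$ add up to the sum of the restrictions of $p$ to the coordinate lines through $w^*$. By Markov's inequality, the $i$th restriction is at most $Cd^4(w_i-w_i^*)^2$ in absolute value on $I_i$.

There remain at most $Cd^N$ bounded multiples of products $\prod_{i\in S}D_i$ with $|S|\ge2$. Repeated use of $a^2+b^2\pm ab\in\Sigma$ shows that

$$\sum_{i\in S}\sum_{h=1}^ND_i^{2^h}\pm\prod_{i\in S}D_i$$

is SOS. Each $D_i^{2^h}$ is univariate and at most $Cd^4(w_i-w_i^*)^2$ on $I_i$. Summing proves the lemma. ∎

For an interval $[a,b]$, consider the open ellipse $\{a+(b-a)\sin^2\theta:|\operatorname{Im}\theta|<\beta\}$. Let $\mathcal D_\beta\subset\mathbb C^N$ be the product of these ellipses for $I_1,\dots,I_N$. Call a function on a complex domain *admissible* if it is holomorphic, real at real points, and bounded by $\kappa^C$. The next lemma is proved in Section 5.

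**Lemma 4.4.** *Assume (4). For some $\beta\ge c\kappa^{-1/2}$ there are at most $\kappa^C$ admissible functions $a_j(w)$, $P_l(w)$, $u_j(t_j)$ on $\mathcal D_\beta$ such that $u_j\ge0$ on $[0,\gamma]$ and*

$$f(x)+\sum_ja_j(w)(t_j-f_j(x))=\sum_lP_l(w)^2+\sum_ju_j(t_j)+\frac\mu{16}\langle x-x^*\rangle.\tag{5}$$

*Proof of Theorem 4.1(a):* The Chebyshev coefficient of index $\alpha$ of an admissible function is at most $\kappa^Ce^{-\beta(\alpha_1+\dots+\alpha_N)}$. Let $A\ge1$ be a large constant. Truncate every function in (5) at degree $d=\lceil CA\sqrt\kappa\log\kappa\rceil$ in each variable. Then add an affine correction, so that its value and gradient at $w^*$ are preserved. The resulting polynomials $\hat a_j,\hat P_l,\hat u_j$ approximate the functions and their first two derivatives within $\kappa^{-A}$ on $\mathcal B$. In particular,

$$\hat u_j(t)+\kappa^{-A}(t-t_j^*)^2\ge0\quad\text{on }[0,\gamma].$$

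With these polynomials, (5) holds up to a polynomial remainder. The remainder has zero value and gradient at $w^*$, and it is at most $\kappa^{C-A}$ in absolute value on $\mathcal B$. Lemma 4.3 yields

$$f+\sum_j\hat a_j(t_j-f_j)=\sigma+\sum_{i=1}^Np_i(w_i)+\frac\mu{16}|x-x^*|^2-\epsilon|w-w^*|^2.$$

Here $\epsilon\le A^C\kappa^{C-A}$, the polynomial $\sigma$ is SOS, $p_i\ge0$ on $I_i$, and all degrees are at most $Cd$. The identity also shows that $p_i\le\kappa^C$ on $I_i$.

Substitute $t_j=f_j(x)$. The left side becomes $f$. The terms $p_i(x_i)$ lie in $\mathcal M^0_{Cd}$. By Lemma 4.2, so do the terms $p_{n+j}(f_j)$ after adding $\frac\mu{32M}|x-x^*|^2$ to each. By Lemma 3.1, $C|x-x^*|^2-|w-w^*|^2\in\mathcal M_C^0$ after the substitution. Choose $A$ so large that $C\epsilon\le\mu/32$ for all $\kappa\ge2$. Then $f\in\mathcal M^0_{Cd}$. ∎

### 4.3 The lower bound

*Proof of Theorem 4.1(b):* Here $F=[0,1]^2$. For small $\nu>0$, let

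$$3f_0=\nu(x_1+x_2)+x_1x_2.$$

Then $x^*=0$ and $\zeta^*=0$. The bracket in (4) is at most $3(x_1+x_2)$, so we may take $\kappa=9/\nu$.

A sparse certificate gives $3f_0\ge h_1(x_1)+h_2(x_2)$ on $\mathbb R^2$, where $h_i\ge0$ on $[0,1]$ and $\deg h_i\le2q$. Evaluation at the origin gives $h_i(0)=0$. Write $h_1(t)=tk(t)$. Setting $x_2=0$ gives $0\le k\le\nu$ on $[0,1]$. Evaluation at $(-2\nu,1)$ gives $h_1(-2\nu)\le-\nu$. By Chebyshev's inequality,

$$\tfrac12\le k(-2\nu)\le\nu\,T_{2q}(1+4\nu)\le\nu\,e^{2q\sqrt{8\nu}},$$

where $T_{2q}$ is the Chebyshev polynomial. Hence $q\ge c\nu^{-1/2}\log(1/\nu)$. ∎

## 5 Proof of Lemma 4.4

### 5.1 Holomorphic sums of squares

The first lemma is a form of the cubic completion in [14]. We include a proof.

**Lemma 5.1.** *If $\deg p\le3$ and $p(v)+|v|^4\ge0$ on $\mathbb R^N$, then $p+C|v|^4$ is SOS, where $C$ depends only on $N$.*

*Proof:* The SOS cone of degree 4 is closed. It suffices to test linear functionals $L$ that are positive on nonzero squares of degree at most 4 and satisfy $L(1)=1$. We construct a random vector $X$ with the same moments as $L$ up to degree 3 and with $\mathbb E|X|^4\le CL(|v|^4)$. Then

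$$L(p)=\mathbb E\,p(X)\ge-\mathbb E|X|^4\ge-CL(|v|^4).$$

Let $\bar v=L(v)$. We have $|\bar v|^2\le L(|v|^2)\le L(|v|^4)^{1/2}$. The triangle inequality for the norm $L(g^2)^{1/2}$ then gives $L(|v-\bar v|^4)\le16L(|v|^4)$. After translating, rotating and scaling, we may therefore assume that $\bar v=0$, that the covariance is $\Gamma=\operatorname{diag}(\sigma_i^2)$, and that $L(|v|^4)=1$. The Cauchy–Schwarz inequality gives

$$\sigma_i\le1,\qquad|L(v_iv_jv_k)|\le\min(\sigma_i,\sigma_j,\sigma_k).$$

Polarize each entry of the third moment tensor within the span of its three coordinate vectors. This writes the tensor as $\sum_{l=1}^{l_0}c_lu_l^{\otimes3}$ with $l_0\le C$ and unit vectors $u_l$. For each $l$ there is a number $\varsigma_l\in(0,1]$, the corresponding minimum, with $|c_l|\le C\varsigma_l$ and $\varsigma_l^2u_lu_l^T\preceq\Gamma$.

Let $X_l$ be independent centered two-point random variables with variance $\nu_l=\varsigma_l^2/l_0$ and third moment $c_l$. Their fourth moments are $\nu_l^2+c_l^2/\nu_l\le C$. Let $X$ be the sum of $\sum_lX_lu_l$ and an independent centered Gaussian vector with covariance $\Gamma-\sum_l\nu_lu_lu_l^T\succeq0$. ∎

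Put $\delta^2=\eta\mu$. The small constant $\eta$ is chosen last. It may affect the exponents in the bounds $\kappa^C$, but no other constant called $C$ below. Let $R=\sqrt N(\gamma+3)$ and

$$U=\{\xi\in\mathbb C^N:|\operatorname{Re}\xi|<R,\ |\operatorname{Im}\xi|<c_0\delta\},$$

where $c_0>0$ is small and depends only on $N$.

For functions on $U$ or on $\mathcal D_\beta$, we now write $h\succeq h'$ if $h-h'$ is a sum of at most $\kappa^C$ squares of admissible functions. An admissible function with positive real part is such a square. If its real part is at least $\kappa^{-C}$, so is its reciprocal. For admissible $h$ we therefore have

$$|h|\le B\ \text{ and }\ p\pm p'\succeq0\quad\Longrightarrow\quad2Bp+hp'\succeq0,\tag{6}$$

because $2Bp+hp'=\frac12(2B+h)(p+p')+\frac12(2B-h)(p-p')$.

**Lemma 5.2.** *Let $H$ be holomorphic on $U$, and let it be $C^4$ and nonnegative on the real ball of radius $R+1$. Suppose that its derivatives of order at most 4 are bounded by a constant on both sets. Then, on $U$:*

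*(a) $H+C\langle\xi-a\rangle^2\succeq0$ for every real $a$ with $|a|<R$;*

*(b) $H+C\delta^4\succeq0$.*

*Proof:* (a) Put $v=\xi-a$, and let $p$ be the cubic Taylor polynomial at $a$. We have $p+C|v|^4\ge0$ on $\mathbb R^N$. This follows from Taylor's theorem when $|v|\le1$, and from the coefficient bounds when $|v|\ge1$. So Lemma 5.1 applies. On the convex set $U$, the remainder $H-p$ is a sum of quartic monomials $v^\alpha$ with bounded admissible coefficients. Since $\langle v\rangle^2\pm v^\alpha$ is SOS, (6) absorbs them.

(b) For $a\in\delta\mathbb Z^N$ with $|a|<R$, put

$$\theta_a=(1+\langle\xi-a\rangle/\delta^2)^{-N-3},\qquad\varrho_a=1+|\operatorname{Re}\xi-a|^2/\delta^2.$$

On $U$ we have $|1+\langle\xi-a\rangle/\delta^2-\varrho_a|\le2c_0\varrho_a$. For small $c_0$ this gives

$$\tfrac12\varrho_a^{-N-3}\le\operatorname{Re}\theta_a\le|\theta_a|\le2\varrho_a^{-N-3}.$$

Some $a$ lies within $\sqrt N\delta$ of $\operatorname{Re}\xi$, so $\theta=\sum_a\theta_a$ has real part at least $c$. Multiply (a) by the square $\theta_a/\theta$ and sum over $a$. We obtain $H+h\succeq0$ with

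$$|h|\le C\delta^4\sum_a\varrho_a^{-N-1}\le C\delta^4.$$

Finally, $2C\delta^4-h$ is a square. ∎

### 5.2 Extending the objective

Let $e_j=t_j-f_j(x)$, and let $J(x)$ be the matrix with rows $\nabla f_j(x)^T$. Define

$$\Lambda=\big(JJ^T+4\operatorname{diag}(t)+\langle e\rangle I\big)^{-1}J\nabla f,\qquad g(x,t)=f(x)+\Lambda^Te+K\langle e\rangle,$$

with a constant $K$ chosen below. By LICQ, the inverted matrix is positive definite for all real $x$ and all $t\ge0$. Hence $\Lambda$ and $g$ are holomorphic and uniformly bounded on a fixed complex neighborhood of the set $|x|\le R+1$, $0\le t_j\le(R+1)^2$. The function $g$ has the form of the left side of (5).

Write $\xi=(x,s)$ and $G(\xi)=g(x,s_1^2,\dots,s_M^2)$. By LICQ, the set

$$V=\{(x,s):s_j^2=f_j(x)\text{ for all }j\}$$

is a compact manifold. The gradients of its defining equations are independent, with Gram matrix $JJ^T+4\operatorname{diag}(s_j^2)$. The choice of $\Lambda$ therefore makes the normal derivatives of $G$ vanish on $V$. Also $|e|\ge c\operatorname{dist}(\xi,V)$ for $|\xi|\le R+1$.

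Let $\xi'=(x',s')$ be a nearest point of $V$ to $\xi$. For a large constant $K$, Taylor's theorem gives $G(\xi)\ge f(x')+|\xi-\xi'|^2$. Put $s_j^*=\sqrt{t_j^*}$. By (4) and the triangle inequality,

$$G(\xi)\ge\frac\mu2\Big(|x-x^*|^2+\sum_j(|s_j|-s_j^*)^2\Big)\qquad(|\xi|\le R+1).\tag{7}$$

Let $\xi^*=(x^*,s^*)$ and $y=\xi-\xi^*$. Then $G(\xi^*)=0$ and $\nabla G(\xi^*)=0$. Let $Q(y)$ and $T(y)$ be the quadratic and cubic Taylor terms of $G$ at $\xi^*$. As above, $Q+T+C|y|^4\ge0$ on $\mathbb R^N$. Taking discriminants along lines through the origin gives the first of the following bounds, and Taylor's theorem then gives the second:

$$|T(y)|\le C\sqrt{Q(y)}\,|y|^2,\qquad Q(y)\le2G(\xi)+C|y|^4\quad(|\xi|\le R+1).\tag{8}$$

Put $D_j(\xi)=\partial_{t_j}g(x,s^2)$ and $\lambda_j=D_j(\xi^*)$. Let $\mathbf e_j$ be the unit vector of the coordinate $s_j$. We have

$$\partial_{s_j}G=2s_jD_j,\qquad\partial_{s_j}^2G=2D_j+4s_j^2\,\partial_{t_j}^2g.\tag{9}$$

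By (7), $Q(\mathbf e_j)\ge\mu/2$. It follows that

$$\begin{cases}\lambda_j=Q(\mathbf e_j)\ge\mu/2&\text{if }t_j^*=0,\\ \lambda_j=0\ \text{ and }\ \mu/2\le Q(\mathbf e_j)\le Ct_j^*&\text{if }t_j^*>0.\end{cases}\tag{10}$$

We claim that the linear Taylor term $d_j(y)$ of $D_j$ splits into linear forms with

$$d_j=\ell_j+\ell_j',\qquad\ell_j(y)^2\le CQ(y),\qquad\ell_j'(y)^2\le C\lambda_j|y|^2.\tag{11}$$

If $t_j^*>0$, then (9) gives $2s_j^*d_j=\partial_{s_j}Q$. Since $|\partial_{s_j}Q(y)|\le2\sqrt{Q(\mathbf e_j)Q(y)}$, (10) allows us to take $\ell_j'=0$.

If $t_j^*=0$, then (9) gives

$$2d_j(y)=T(\mathbf e_j+y)-T(\mathbf e_j-y)-2T(y).$$

Apply (8) with $|y|=1$, using that $\sqrt Q$ is a seminorm. By homogeneity, $|d_j(y)|\le C\sqrt{Q(y)}+C\sqrt{\lambda_j}\,|y|$ for all $y$. By the Hahn–Banach theorem, a linear form bounded by a sum of two seminorms is a sum of two forms, each bounded by one of them. This proves (11).

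We next set aside part of the growth. Let

$$\omega_j(s)=\frac{(s^2-t_j^*)^2}{s^2+t_j^*},\qquad\Omega=\langle x-x^*\rangle+\sum_j\omega_j(s_j),\qquad H=G-\frac\mu8\Omega,$$

where $\omega_j=s^2$ if $t_j^*=0$. For real $s$,

$$(|s|-s_j^*)^2\le\omega_j(s)\le2(|s|-s_j^*)^2.\tag{12}$$

Thus $H\ge G/2\ge0$ on the real ball of radius $R+1$.

If $t_j^*>0$, then $\omega_j=s^2-3t_j^*+4(t_j^*)^2/(s^2+t_j^*)$. On the strip $|\operatorname{Im}s|\le s_j^*/2$, the $k$th derivative of the last term is at most $C(t_j^*)^{1-k/2}$ for $k\le4$. By (10) we have $t_j^*\ge c\mu$. Hence, for small $\eta$, the function $H$ satisfies the hypotheses of Lemma 5.2. By (8) and (11),

$$\ell_j(y)^2\le C(H+|y|^4)\qquad(|\xi|\le R+1).\tag{13}$$

### 5.3 A substitute for the square root

We cannot put $s_j=\sqrt{t_j}$, since this function is not holomorphic at zero. Let $\tau=c_0^2\delta^2/(5N)$, and define

$$v=\sqrt{t+\tau},\qquad v_j=\sqrt{t_j^*+\tau},\qquad\alpha_j=v_j(v_j-s_j^*)\in[\tau/2,\tau],$$

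$$S_j(t)=v-\frac{\alpha_j}v,\qquad E_j(t)=t-S_j(t)^2.$$

Direct calculation gives

$$S_j-s_j^*=(v-v_j)\Big(1+\frac{\alpha_j}{vv_j}\Big),\qquad E_j=\alpha_j^2\Big(\frac1{v_j^2}-\frac1{v^2}\Big).\tag{14}$$

Take $\beta=c\sqrt\tau$ with $c$ small. Each point of the ellipse around $[0,\gamma]$ is then $t=z^2$ with $|\operatorname{Im}z|\le\sqrt\tau/2$. Hence

$$\operatorname{Re}(t+\tau)\ge(\operatorname{Re}z)^2+\tfrac34\tau,\qquad|\operatorname{Im}t|\le\sqrt\tau\,|\operatorname{Re}z|.$$

So $v$ is holomorphic there, with $|v|^2\ge3\tau/4$ and $|\operatorname{Im}v|\le\sqrt\tau/2$. Consequently

$$|\operatorname{Im}S_j|\le2\sqrt\tau,\qquad|E_j|\le3\tau.$$

The map $w\mapsto\xi=(x,S_1(t_1),\dots,S_M(t_M))$ therefore sends $\mathcal D_\beta$ into $U$, and real points to real points. From now on, every function of $\xi$ is composed with this map. We write $E=(E_1(t_1),\dots,E_M(t_M))$.

### 5.4 Assembling the certificate

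We first prove that

$$H+\sum_jE_j\ell_j+C\langle E\rangle+C\delta^2\langle y\rangle\succeq0.\tag{15}$$

By (13), the function $H+|y|^4-c\sum_j\ell_j^2$ is nonnegative on the real ball. Lemma 5.2(a) at $\xi^*$ gives $H+C\langle y\rangle^2\succeq c\sum_j\ell_j^2$. Completing squares, we obtain

$$H+\sum_jE_j\ell_j+C\langle E\rangle+C\langle y\rangle^2\succeq0.\tag{16}$$

Again by (13), $4M\tau|\ell_j|\le H+C\tau^2+C\tau|y|^2$ on the real ball. Lemma 5.2(b) gives

$$H\pm4M\tau\ell_j+C\tau\langle y\rangle+C\delta^4\succeq0.$$

Multiply by the square $(1\pm E_j/(4\tau))/(2M)$, and sum over $j$ and both signs. This yields

$$H+\sum_jE_j\ell_j+C\tau\langle y\rangle+C\delta^4\succeq0.\tag{17}$$

Let $W=H+\sum_jE_j\ell_j+C\langle E\rangle+C\tau\langle y\rangle$. By (16) and (17), both $W+C_1\langle y\rangle^2\succeq0$ and $W+C_1\delta^4\succeq0$ for some constant $C_1$. Now use the identity

$$W+C_1\delta^2\langle y\rangle=\frac{\delta^2\big(W+C_1\langle y\rangle^2\big)+\langle y\rangle\big(W+C_1\delta^4\big)}{\delta^2+\langle y\rangle}.$$

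The denominator has real part at least $\delta^2/2$. This proves (15).

Since $t_j=S_j^2+E_j$, Taylor expansion of $g$ in $t$, and then of $D_j$ at $\xi^*$, gives

$$g(x,t)=G(\xi)+\sum_jE_j(\lambda_j+\ell_j+\ell_j')+\sum_{i,k}h_{ik}y_iy_k+\sum_{i,k}h'_{ik}E_iE_k,$$

with admissible coefficients satisfying $|h_{ik}|\le C\tau$ and $|h_{ik}'|\le C$. By (6), the last two sums together are $\succeq-C\tau\langle y\rangle-C\langle E\rangle$. By (11) and completion of a square,

$$E_j\ell_j'\succeq-\frac{\lambda_j}{4\tau}E_j^2-C\tau\langle y\rangle.$$

Combining these bounds with (15) and $G=H+\mu\Omega/8$, we find

$$g\succeq\Big(\frac\mu8-C\delta^2\Big)\langle x-x^*\rangle+\sum_ju_j(t_j),$$

where

$$u_j=\frac\mu8\,\omega_j(S_j)-C\delta^2(S_j-s_j^*)^2+\lambda_jE_j-\Big(\frac{\lambda_j}{4\tau}+C\Big)E_j^2.$$

It remains to check that $u_j\ge0$ on $[0,\gamma]$. There $S_j\ge0$, so $\omega_j(S_j)\ge(S_j-s_j^*)^2$ by (12).

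- If $t_j^*=0$, then $E_j=\tau t/(t+\tau)\in[0,\tau]$. The last two terms of $u_j$ sum to at least $E_j(\frac34\lambda_j-C\tau)$, and $\lambda_j\ge\mu/2$.
- If $t_j^*>0$, then $\lambda_j=0$. Since $v,v_j\ge\sqrt\tau$, (14) gives $|E_j|\le2\sqrt\tau\,|v-v_j|\le2\sqrt\tau\,|S_j-s_j^*|$.

Recall that $\tau\le\delta^2=\eta\mu$. A sufficiently small constant $\eta$ therefore gives $u_j\ge0$ in both cases, and also $\mu/8-C\delta^2\ge\mu/16$. This proves (5). ∎

## 6 Random objective functions

We keep the assumption that LICQ holds on $F$.

**Theorem 6.1.** *(a) Let $\mathcal P$ be a finite-dimensional space of polynomials containing $x_1,\dots,x_n$ and $f_1,\dots,f_M$. Let $f_0$ have a bounded density with bounded support in $\mathcal P$. Then*

$$\operatorname{Prob}\big(f_0-\zeta^*\notin\mathcal M_q^0\big)\le Cq^{-2}\log^3q\qquad(q\ge2),$$

*where $C$ depends on the constraints and the distribution. In particular, the first exact order has finite expectation.*

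*(b) Perturb all six coefficients of the quadratic objective in Example 2.1 independently and uniformly in $[-0.1,0.1]$. Then sparse multipliers of order $q$ fail to be exact with probability at least $cq^{-2}$.*

*Proof:* (a) By scaling, assume $\|f_0\|\le1$ on the support. We show that, for large $K$, the condition number is at most $CK$ except with probability $CK^{-1}\log K$. Theorem 4.1(a) with $K=cq^2/\log^2q$ then proves the assertion.

Let $h$ be one of the polynomials $x_i$ or $f_j$. Consider a line of objectives $p-ah$ $(a\in\mathbb R)$ in $\mathcal P$. The function $\Phi(a)=\max_F(ah-p)$ is convex. Its right derivative $Y$ is nondecreasing, with values between $\min_Fh$ and $\max_Fh$. For almost every $a$, every minimizer $x^*$ satisfies $h(x^*)=Y(a)$.

Fix such an $a$, and put $t^*=Y(a)$. For $x\in F$, let $t=h(x)$, and let $\Delta(x)$ be the excess of the objective at $x$ over its minimum. The definition of $\Phi(a')$ gives

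$$\Delta(x)\ge\int_a^{a'}(t-Y(b))\,db\qquad\text{for every }a'.\tag{18}$$

We use the Hardy–Littlewood maximal inequality in the following form. If $\tilde Y$ is monotone with total variation $v$, then outside a set of $a$ of measure $Cv/K$ we have $|\tilde Y(b)-\tilde Y(a)|\le K|b-a|$ for all $b$.

For $h=x_i$, apply this to $Y$, and take $a'=a+(t-t^*)/K$ in (18). Outside a set of measure $C/K$ we obtain

$$\Delta(x)\ge(x_i-x_i^*)^2/(2K).\tag{19}$$

For $h=f_j$, we distinguish three cases.

*Case $t^*=0$.* Outside a set of measure $1/K$, we also have $Y(a+1/K)=0$. Then (18) gives $\Delta(x)\ge t/K$.

*Case $0<t^*<1/K$.* We show that such $a$, with $p-ah$ in the support, form a set of measure at most $C/K$. By LICQ and compactness, the gradients of the constraints with sufficiently small values are uniformly independent on $F$. The implicit function theorem gives a feasible curve $x(u)$, $-t^*\le u\le c$, with $x(0)=x^*$, $f_j(x(u))=t^*+u$, and uniformly bounded first and second derivatives. The objective has an interior minimum at $u=0$, so $\Delta(x(u))\le Cu^2$. Suppose that $a'>a$ and $Y(a')<1/K$. Taking $u=2/K$ in (18) gives $(a'-a)/K\le C/K^2$, as required.

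*Case $t^*\ge1/K$.* Apply the maximal inequality to $\log\max(Y,1/(4K))$, whose variation is at most $C\log K$. Outside a set of measure $CK^{-1}\log K$ we obtain

$$|Y(b)-t^*|\le2Kt^*|b-a|\qquad(|b-a|\le1/K).$$

Take $a'-a=(t-t^*)/(2K(t+t^*))$ in (18). This gives $\Delta(x)\ge(t-t^*)^2/(4K(t+t^*))$.

Outside the exceptional sets we therefore have

$$\Delta(x)\ge\big(\sqrt{f_j(x)}-\sqrt{f_j(x^*)}\big)^2/(4K).\tag{20}$$

The objectives for which (19) or (20) fails for some $x$ and $x^*$ form a semialgebraic set. By Fubini's theorem, applied in each direction $h$, its probability is at most $CK^{-1}\log K$. Averaging (19) and (20) over $i$ and $j$ gives (4) with $\kappa=4NK$.

(b) Up to a constant, the objective is

$$x_1\big(2+c_1+(1+c_{12})x_2+c_{11}x_1\big)-(1-c_{22})x_2^2+c_2x_2.$$

Its minimum is attained at one of the points $(0,\pm1)$, and the value at the other is larger by $2|c_2|$. Let $\lambda$ be its $x_1$-derivative at the minimizer, and $\lambda'$ that at the other point. Then $|\lambda-\lambda'|\ge1.8$.

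Restrict an exact certificate to the lines $x_2=\pm1$. We obtain a polynomial $h$ of degree at most $2q$, nonnegative on $[0,1]$, such that for all real $t$,

$$h(t)\le\lambda t+c_{11}t^2,\qquad h(t)\le2|c_2|+\lambda't+c_{11}t^2.$$

The first inequality gives $h=tk(t)$, with $k(0)=\lambda$ and $0\le k\le4$ on $[0,1]$. By the inequalities of Markov and Chebyshev, $|k'|\le Cq^2$ on $[-q^{-2},1]$. The second inequality then gives

$$(\lambda-\lambda')t-Cq^2t^2\le2|c_2|\qquad(|t|\le q^{-2}).$$

Taking $t=\pm cq^{-2}$, we see that exactness forces $|c_2|\ge cq^{-2}$. ∎

## 7 Concluding discussions

For a unique nondegenerate minimizer, sparse multipliers do not sacrifice finite convergence: one unrestricted SOS and one univariate SOS per constraint suffice. They can fail at ties and at degenerate minimizers, even when Lasserre's hierarchy is exact. Theorem 3.2 describes these failures completely when the minimizers are finite in number and satisfy LICQ and strict complementarity. Near ties also account for the exponent $2$ in Theorem 6.1.

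The results have limits. The polynomial $\varphi_0$ remains dense. The constants in Theorems 4.1 and 6.1 depend on the constraints and may grow rapidly with $n$, so these theorems are not complexity bounds in the dimension. We have no criterion for infinitely many minimizers, or for the case where strict complementarity fails. The correct power of the logarithm in Theorem 6.1 also remains open.
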